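\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent Proof.}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf A Short Proof of Strong Duality for Augmented Lagrangians in Infinite Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Burachik and Liu proved strong duality for nonconvex problems in a reflexive Banach space, using an augmented Lagrangian whose augmenting function need not be coercive. We obtain their theorem from one application of the Weierstrass theorem, by minimizing the augmenting function over a level set of the parameterized objective. The proof uses no perturbation function, no minimizers of the Lagrangian and no subsequences. It also dispenses with the continuity assumption on the linear term. The same tools give short proofs of their primal and dual convergence theorems for the deflected subgradient method, for both step-size rules.
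\end{abstract}

\noindent{\em Key words}\/: {\sf Augmented Lagrangian; Strong duality; Nonconvex optimization; Level sets; Banach space; Subgradient methods.}

\smallskip
\noindent{\bf AMS subject classifications.} {\sf 49M29; 90C26; 90C46; 65K10.}

\section{Introduction}

The classical Lagrangian dual of a nonconvex problem may have a smaller optimal value than the problem itself. Augmented Lagrangians \cite[Chapter 11]{RW} close this gap by adding a penalty term. The resulting equality of optimal values, called {\em strong duality}, is what justifies solving the dual in place of the primal.

Burachik and Liu \cite{BL} minimize a function $\varphi=f(\cdot,0)$ on a reflexive Banach space by means of the Lagrangian
\[
\ell(x,y,c)=\inf_{z\in H}\{f(x,z)-\la A(z),y\ra+c\,\sigma(z)\}.
\]
Here $H$ is a Hilbert space, the map $A$ may be nonlinear, and only one positive level set of $\sigma$ has to be bounded. Their main theorem \cite[Theorem 3.1]{BL} is strong duality for this scheme. Our aim is to prove it as directly as possible. The earlier proofs of such results that we know of pass through an intermediate theorem of one of two kinds.

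The first kind concerns the perturbation function $\beta(z)=\inf_x f(x,z)$. One proves that $\beta$ is lower semicontinuous, and then that this property closes the gap. This is the route of Rockafellar and Wets \cite[Theorems 1.17 and 11.59]{RW}. Rubinov, Huang and Yang \cite{RHY} turn the second step into an equivalence, and Burachik and Rubinov \cite{BR} carry it out in infinite dimensions by abstract convexity. Dolgopolik \cite{D1} gives a recent axiomatic treatment.

The second kind concerns optimal paths. Huang and Yang \cite{HY} and Zhou and Yang \cite{ZY} prove that the Lagrangian subproblems have solutions, and that these approach the primal solution set. The proof in \cite{BL} uses both kinds. It establishes sequential weak lower semicontinuity of $\beta$ (Proposition 3.1 there), constructs minimizers of the penalized function $\beta$ and shows that they tend weakly to zero (Lemma 3.1 there), and finally passes to the limit.

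We need neither intermediate theorem. For a number $t$ above the dual value, we exchange objective and constraint and consider
\begin{equation}\label{eq:flip}
\min\ \sigma(z)\quad{\rm s.t.}\quad f(x,z)\le t.
\end{equation}
One inequality shows that the value of \eqref{eq:flip} is zero, and the Weierstrass theorem shows that it is attained. A solution has $z=0$, so the primal value is at most $t$.

This exchange is the basis of level-set methods. Estrin and Friedlander \cite[Theorems 5.1, 5.2 and Proposition 6.1]{EF} use it to prove strong duality for convex problems in $\R^n$, and theirs is the closest argument we know. They show that the exchanged problem has value zero through the biconjugate of the perturbation function, a step that requires convexity. We replace that step by the classical estimate of penalty methods, in the form \eqref{eq:comp} below, which also occurs in the proof of \cite[Theorem 3.2]{BL}. Thus the ingredients are known, and the contribution is the shorter proof obtained by combining them. It has two further benefits.
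\begin{itemize}
\item[(i)] The weak continuity assumption ${\bf(A_1)}$ that \cite{BL} imposes on $A$ is not needed.
\item[(ii)] The same inequality and the same compact sets prove the convergence results \cite[Theorems 4.2--4.5]{BL} for the deflected subgradient (DSG) method. This method originates with Gasimov \cite{G}, and much of its analysis in \cite{BL} is by reference to Burachik, Iusem and Melo \cite{BIM}. We give complete proofs, with no Fej\'er-type estimate and no upper bound on the step-size.
\end{itemize}

Section~\ref{sec:pre} lists the textbook facts we use. Section~\ref{sec:PD} states the framework and proves strong duality. Section~\ref{sec:DSG}, on which the main theorem does not depend, treats the algorithm. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a real reflexive Banach space, $H$ is a real Hilbert space, and $\R_{+\infty}:=\R\cup\{+\infty\}$. The weak topology of $X\times H$ is the product of the two weak topologies. A function $g$ with values in $\R_{+\infty}$ is {\em weakly lower semicontinuous} (w-lsc) if all its level sets $\{g\le t\}$, $t\in\R$, are weakly closed. For the following facts see \cite[Chapters 1 and 3]{Brezis}.

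\begin{fact}[weak compactness]\label{f:ball}
A bounded, weakly closed subset of $H$ is weakly compact. A weakly compact subset of a Banach space is bounded.
\end{fact}

\begin{fact}[Weierstrass]\label{f:W}
A w-lsc function attains its infimum on every nonempty weakly compact set.
\end{fact}

\section{Primal and Dual Problems}\label{sec:PD}

\subsection{Theoretical Framework}

Let $\varphi:X\to\R_{+\infty}$ be not identically $+\infty$. The primal problem is
\[
(P)\qquad \min\ \varphi(x)\quad{\rm s.t.}\quad x\in X.
\]
We are given a function $f:X\times H\to\R_{+\infty}$ with $f(\cdot,0)=\varphi$, a function $\sigma:H\to[0,+\infty]$, and a map $A:H\to H$. Three assumptions are in force throughout.
\begin{itemize}
\item[${\bf(H)}$] $f$ is w-lsc and {\em weakly level-compact}: for every $\bar z\in H$ and $t\in\R$ there are a weakly open set $U\ni\bar z$ and a weakly compact set $B\subset X$ such that $z\in U$ and $f(x,z)\le t$ imply $x\in B$.
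\item[${\bf(S)}$] $\sigma$ is w-lsc, $\sigma(z)=0$ if and only if $z=0$, and the set $\{\sigma\le K\}$ is bounded for some $K>0$.
\item[${\bf(A_0)}$] $\|A(z)\|\le\sigma(z)$ for all $z\in H$.
\end{itemize}

\begin{definition}[dual problem]\rm
For $(y,c)\in H\times\R_+$ put
\[
\Phi_{(y,c)}(x,z):=f(x,z)-\la A(z),y\ra+c\,\sigma(z),\qquad
q(y,c):=\inf_{X\times H}\Phi_{(y,c)}.
\]
The dual problem $(D)$ is to maximize $q$ over $H\times\R_+$. We write $M_P:=\inf\varphi$ and $M_D:=\sup q$ for the optimal values, and $S(P)$, $S(D)$ for the solution sets.
\end{definition}

Nothing below depends on whether $0\cdot(+\infty)$ is read as $0$ or as $+\infty$.

\subsection{Strong Duality}

Whenever $\sigma(z)<+\infty$, the Cauchy--Schwarz inequality and ${\bf(A_0)}$ give
\begin{equation}\label{eq:comp}
\Phi_{(y,c)}(x,z)\ \ge\ \Phi_{(y',c')}(x,z)+\big(c-c'-\|y-y'\|\big)\,\sigma(z).
\end{equation}
The only other ingredient is a standard covering argument.

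\begin{lemma}[compact level sets]\label{l:compact}
If $Z\subset H$ is weakly compact and $t\in\R$, then the set
\[
C(Z,t):=\{(x,z)\in X\times Z\::\:f(x,z)\le t\}
\]
is weakly compact.
\end{lemma}
\begin{proof}
Finitely many of the sets $U$ that ${\bf(H)}$ provides for the level $t$ cover $Z$. Let $B$ be the union of the corresponding weakly compact subsets of $X$. Then $C(Z,t)$ is the intersection of the weakly compact set $B\times Z$ with the weakly closed set $\{f\le t\}$.
\end{proof}

\begin{theorem}[strong duality]\label{th:main}
If $q(\bar y,\bar c)>-\infty$ for some $(\bar y,\bar c)\in H\times\R_+$, then $M_P=M_D$.
\end{theorem}
\begin{proof}
Since $\sigma(0)=0$ and hence $A(0)=0$, we have $\Phi_{(y,c)}(x,0)=\varphi(x)$. Thus $M_D\le M_P<+\infty$. Fix a real number $t>M_D$. It suffices to show that $M_P\le t$.

Let $c>\bar c+\|\bar y\|$. As $q(0,c)<t$, there is a point $(x,z)$ with $f(x,z)+c\,\sigma(z)<t$. At this point $f(x,z)\le t$ and $\sigma(z)$ is finite, and \eqref{eq:comp} gives
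\[
\sigma(z)\ \le\ \frac{t-q(\bar y,\bar c)}{c-\bar c-\|\bar y\|}.
\]
Taking $c$ large, we see that $C:=C(\{\sigma\le K\},t)$ contains points with $\sigma(z)$ arbitrarily small. The set $C$ is weakly compact by ${\bf(S)}$, Fact~\ref{f:ball} and Lemma~\ref{l:compact}. By Fact~\ref{f:W}, it contains a point $(x^*,z^*)$ with $\sigma(z^*)=0$. Then $z^*=0$, and $M_P\le\varphi(x^*)=f(x^*,0)\le t$.
\end{proof}

\begin{remark}[comparison of hypotheses]\rm
Theorem~\ref{th:main} contains \cite[Theorem 3.1]{BL}. Indeed, ${\bf(H)}$ is assumption (H2) of \cite{BL}, ${\bf(S)}$ is Definition 3.4(a')(b) there, and ${\bf(A_0)}$ is unchanged. Of the assumptions (H0) and (H1) on $\varphi$ we kept only properness. We did not use assumption ${\bf(A_1)}$, that $\la A(\cdot),y\ra$ be weakly upper semicontinuous for each $y$.

The last omission enlarges the class of Lagrangians. In $H=L^2(0,1)$, take $\sigma=\|\cdot\|$ and $A(z)=\max\{z,0\}$, so that ${\bf(S)}$ and ${\bf(A_0)}$ hold. The functions $z_n(s)=\sin(2\pi ns)$ tend weakly to $0$ while $\la A(z_n),1\ra=1/\pi$, so ${\bf(A_1)}$ fails.
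\end{remark}

\section{Deflected Subgradient Algorithm (DSG)}\label{sec:DSG}

\subsection{Definition and Convergence Analysis}

The following is the method of \cite[Algorithm 4.1]{BL}. We write $q_k:=q(y_k,c_k)$.

\begin{algorithm}[DSG]\rm\hfill

\noindent{\bf Step 0.} Fix $(y_0,c_0)\in H\times\R_+$ with $q_0>-\infty$, numbers $\epsilon>0$ and $\delta\in[0,1)$, and sequences $\alpha_k>0$ and $r_k\ge0$ with $r_k\to0$. Set $k:=0$.

\noindent{\bf Step 1.} Find $(x_k,z_k)$ with $\sigma(z_k)<+\infty$ and $\Phi_{(y_k,c_k)}(x_k,z_k)\le q_k+r_k$. If $z_k\ne0$, go to Step 2. Otherwise stop if $r_k\le\epsilon$, and if $r_k>\epsilon$ repeat Step 1 with $r_k$ replaced by $\delta r_k$.

\noindent{\bf Step 2.} Choose $s_k>0$, put
\[
y_{k+1}:=y_k-s_kA(z_k),\qquad c_{k+1}:=c_k+(1+\alpha_k)s_k\sigma(z_k),
\]
increase $k$ by one and return to Step 1.
\end{algorithm}

Finiteness of $\sigma(z_k)$ is needed for Step 2 to make sense, and is automatic when $c_k>0$. For each $k$, Step 1 is repeated only finitely often. If the method stops, then $\varphi(x_k)\le q_k+\epsilon$. Since $q_k\le M_D=M_P\le\varphi(x_k)$, both $x_k$ and $(y_k,c_k)$ are then $\epsilon$-optimal. It remains to study infinite runs, in which $\sigma(z_k)>0$ for all $k$ and $\{c_k\}$ is strictly increasing.

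Put $\bar\alpha:=\inf_k\alpha_k\ge0$ and $\kappa:=\bar\alpha/(1+\bar\alpha)$. By ${\bf(A_0)}$ we have $\|y_{k+1}-y_k\|\le s_k\sigma(z_k)\le(1-\kappa)(c_{k+1}-c_k)$. Summation gives
\begin{equation}\label{eq:cone}
\|y_k-y_j\|\le(1-\kappa)(c_k-c_j)\qquad(j\le k).
\end{equation}
Taking infima in \eqref{eq:comp} shows that
\begin{equation}\label{eq:mono}
q(y,c)\ge q(y',c')\quad\hbox{whenever } c>0 \hbox{ and } \|y-y'\|\le c-c'.
\end{equation}
Hence $\{q_k\}$ is finite and nondecreasing, with a limit $q_\infty\le M_P$. In particular, Step 1 can always be carried out when $r_k>0$. Finally, \eqref{eq:comp}, \eqref{eq:cone} and Step 1 give the following form of the estimates in \cite[Lemma 4.1(a)]{BL}:
\begin{equation}\label{eq:key}
\Phi_{(y_0,c_0)}(x_k,z_k)+\kappa(c_k-c_0)\,\sigma(z_k)\le q_k+r_k.
\end{equation}

We say that an infinite run has {\em primal convergence} if $z_k\rightharpoonup0$, $q_k\to M_P$, the sequence $\{x_k\}$ is bounded, and all its weak accumulation points lie in $S(P)$. Accumulation points are meant in the topological sense, so they include all weak limits of subsequences. Reducing primal convergence to the decay of an infeasibility measure is standard; see \cite{BIM}, \cite[Lemma 4.2]{BL}, and the general principle in \cite{D2}. The measure we use is
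\[
\mu_k:=\min\{\sigma(z_k),\ \|A(z_k)\|+\|z_k\|\}.
\]

\begin{lemma}[criterion for primal convergence]\label{l:primal}
In an infinite run the following hold.
\begin{itemize}
\item[(a)] If $\bar\alpha>0$ and $c_k\to\infty$, then $\mu_k\to0$.
\item[(b)] If $\mu_k\to0$, then the run has primal convergence.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:key}, $\kappa(c_k-c_0)\sigma(z_k)\le M_P+r_k-q_0$, so $\sigma(z_k)\to0$.

(b) By ${\bf(A_0)}$ we have $\|A(z_k)\|\le\mu_k$. Therefore \eqref{eq:key} gives
\begin{equation}\label{eq:f}
f(x_k,z_k)\le q_k+r_k+\|y_0\|\,\mu_k\longrightarrow q_\infty.
\end{equation}
The function $\rho:=\min\{\sigma,\|\cdot\|\}$ is w-lsc and vanishes only at $0$. The set $Z:=\{\rho\le K\}$ is bounded, hence weakly compact. Since $\rho(z_k)\le\mu_k\to0$, the sequence $\{z_k\}$ eventually lies in $Z$ and has no weak accumulation point other than $0$. Thus $z_k\rightharpoonup0$.

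By \eqref{eq:f}, $(x_k,z_k)$ eventually lies in the weakly compact set $C(Z,q_\infty+1)$. So $\{x_k\}$ is bounded and has a weak accumulation point. For any such point $x$, the pair $(x,0)$ is a weak accumulation point of $\{(x_k,z_k)\}$. As $f$ is w-lsc, \eqref{eq:f} yields $M_P\le f(x,0)\le q_\infty\le M_P$. Hence $x\in S(P)$ and $q_\infty=M_P$.
\end{proof}

For dual convergence we use the same accuracy condition as \cite{BL}.
\begin{itemize}
\item[${\bf(\Gamma_0)}$] There is $R>0$ such that $r_k\le R\,\sigma(z_k)$ whenever $z_k\ne0$.
\end{itemize}

\begin{lemma}[bound on the penalty parameter]\label{l:dual}
If $\bar\alpha>0$, ${\bf(\Gamma_0)}$ holds and $S(D)\ne\emptyset$, then $\{c_k\}$ is bounded in every infinite run.
\end{lemma}
\begin{proof}
Take $(\bar y,\bar c)\in S(D)$. By \eqref{eq:comp} and Step 1,
\[
M_D+\big(c_k-\bar c-\|y_k-\bar y\|\big)\sigma(z_k)\le q_k+r_k\le M_D+R\,\sigma(z_k).
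\]
Thus $c_k-\bar c-\|y_k-\bar y\|\le R$. By \eqref{eq:cone} with $j=0$ and the triangle inequality,
\[
\kappa(c_k-c_0)\le R+\bar c-c_0+\|y_0-\bar y\|.
\]
Since $\kappa>0$, the claim follows.
\end{proof}

\subsection{Algorithm DSG-1}

The first rule takes $s_k\ge\min\{\eta,\ \|A(z_k)\|+\|z_k\|\}$ for a fixed $\eta>0$.

\begin{theorem}[convergence of DSG-1]\label{th:1}
Consider an infinite run of {\rm DSG-1}.
\begin{itemize}
\item[(i)] If $\{c_k\}$ is bounded, then the run has primal convergence and $\{(y_k,c_k)\}$ converges strongly to a dual solution. This applies in particular if $\{(y_k,c_k)\}$ has a weak accumulation point.
\item[(ii)] If $\bar\alpha>0$, then the run has primal convergence.
\item[(iii)] If $\bar\alpha>0$ and ${\bf(\Gamma_0)}$ holds, then $\{c_k\}$ is bounded if and only if $S(D)\ne\emptyset$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The increasing sequence $\{c_k\}$ has a finite limit $c^*>0$ as soon as it is bounded or has an accumulation point. Then
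\[
\min\{\eta,\mu_k\}\,\mu_k\le s_k\sigma(z_k)\le c_{k+1}-c_k\longrightarrow0.
\]
So $\mu_k\to0$, and Lemma~\ref{l:primal}(b) applies. As in \cite[Proposition 4.1]{BL}, inequality \eqref{eq:cone} shows that $\{y_k\}$ is Cauchy. Its limit $y^*$ satisfies $\|y^*-y_k\|\le c^*-c_k$. By \eqref{eq:mono}, $q(y^*,c^*)\ge q_k\to M_P=M_D$, so $(y^*,c^*)\in S(D)$.

(ii) Use (i) if $\{c_k\}$ is bounded, and Lemma~\ref{l:primal} otherwise.

(iii) Combine (i) with Lemma~\ref{l:dual}.
\end{proof}

\subsection{Algorithm DSG-2}

The second rule takes $s_k\ge\theta_k/\sigma(z_k)$, where $\theta_k\ge0$ and $\sum_k\theta_k=\infty$.

\begin{theorem}[convergence of DSG-2]\label{th:2}
Let $\bar\alpha>0$. A run of {\rm DSG-2} either stops at $\epsilon$-optimal primal and dual solutions, or satisfies $c_k\to\infty$ and has primal convergence. If ${\bf(\Gamma_0)}$ holds and $S(D)\ne\emptyset$, then it stops.
\end{theorem}
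\begin{proof}
The case of termination was treated above. In an infinite run $c_{k+1}-c_k\ge\theta_k$, so $c_k\to\infty$ and Lemma~\ref{l:primal} applies. Under the additional assumptions, Lemma~\ref{l:dual} excludes such a run.
\end{proof}

\begin{remark}[comparison of hypotheses]\rm
Theorems~\ref{th:1} and~\ref{th:2} contain \cite[Theorems 4.2--4.5]{BL}. They do not require the upper bounds on $s_k$ and $\alpha_k$ imposed there, nor the extra conditions on the initial data in \cite[Theorem 4.4(ii)]{BL}.

Some of those theorems replace the boundedness condition in ${\bf(S)}$ by the requirement that $\{w_k\}$ be bounded whenever $\sigma(w_k)\downarrow0$. This is no more general. If $\{\sigma\le K\}$ were unbounded for every $K>0$, we could choose $w_1,w_2,\dots$ with $\|w_k\|\ge k$, $\sigma(w_1)\le1$ and $\sigma(w_{k+1})\le\sigma(w_k)/2$, contrary to that requirement.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

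Strong duality in the framework of Burachik and Liu comes down to the fact that problem \eqref{eq:flip} attains the value zero for every $t>M_D$. The linear term of the Lagrangian enters only through \eqref{eq:comp} and is never passed to a weak limit, which explains why $A$ needs no continuity. Assumption ${\bf(A_1)}$ remains relevant to a separate question, treated in \cite[Proposition 4.2]{BL}: whether the subproblems have exact minimizers. The proof of Theorem~\ref{th:main} also makes no use of the linear structure of $X$. It applies unchanged when $X$ with its weak topology is replaced by an arbitrary topological space.

\end{document}
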